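# An Exact Condition for Robust Stability of Lossless Grids with Synchronous Generators and Dual-Port Grid-Forming Converters under DC-side Current Limitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A grid-forming converter (GFC) whose dc source is at its current limit loses power as its dc voltage falls. If its frequency follows that voltage, it acts as negative damping. We determine exactly how much of this damping a grid with synchronous generators (SGs) can tolerate in the worst case. The model is an arbitrary lossless network with dc power flow, regulated ac voltages and static dc sources, and it retains every angle and every dc link.

First, for dual-port control, we show that one linear matrix inequality (LMI) is necessary and sufficient for stability under all inertias, governors, capacitors, loads and source characteristics of a given maximum slope. If the LMI holds, the model, continued below the minimum dc voltage, is globally exponentially stable and input-to-state stable. If it fails, some choice of these data produces a growing oscillation. Next, we derive a hosting limit that binds every linearizable control with the same steady-state gains and is attained by dual-port control. Finally, we enforce the minimum dc voltage under an additional margin condition, and give a regional result for sinusoidal power flow.

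## I. Introduction

Renewable plants run close to their available power, so a GFC that supports the grid after a disturbance can drive its dc source into the current limit. Tayyebi et al. [2] observed that the dc voltage may then collapse under droop, virtual synchronous machine and virtual oscillator control, but survives under matching control [3]. Samanta and Chaudhuri [1] named these two groups class-A and class-B. They found the region of attraction (ROA) of class-A, and gave global and input-to-state stability results for a reduced-order model of class-B. That model assigns the center-of-inertia frequency to every GFC and replaces the current limit by a power limit. As noted in [1], it cannot represent electromechanical oscillations.

This leaves open which multimachine grids remain stable when their converters saturate. The main difficulty is absent from the reduced model. A source at a power limit merely stops damping oscillations, whereas a source at a current limit feeds them.

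The follow-up papers [4], [5] also use simplified or reduced-order models. Dual-port control adds phase lead to the dc voltage feedback [6]–[8]. Its network analysis in [8] is linear and assumes that source power does not increase with dc voltage, which excludes current saturation. Iraniparast and Groß [9] prove semi-global exponential stability under power limits, for networks without SGs or dc-link dynamics. Afshari and Groß [10] regard the region where source power increases with voltage as unstable, and use barrier functions to keep a single converter out of it. We are not aware of an earlier large-signal multimachine guarantee that covers this region with regulated ac voltages.

This paper has two objectives, both for lossless networks with dc power flow.

1. We give a condition on the network, the SG damping and the GFC gains that is *necessary and sufficient* for stability under all remaining data (Theorem III.5). Over this family, local stability and global exponential stability turn out to be equivalent.
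2. We find the largest amount of current-limited generation that any linearizable control with given steady-state gains can host in this robust sense. Dual-port control attains it with an explicit finite lead (Theorem III.6).

The proofs draw on several known ideas. Popov-type multipliers for power networks appear in [11], [12], and the compensation of non-passive devices by the network is treated in [13]. The hidden convexity of quadratic forms with nonpositive off-diagonal entries is known from optimization [14] and positive systems [15]. What is new is a one-parameter family of dissipation inequalities for the saturating dc link, together with a proof that choosing the parameter bus by bus loses nothing.

## II. Classes of GFC Controls: Multimachine Model

### A. Model of the Network and SGs

Let $\mathcal G$ and $\mathcal C$ be the nonempty sets of SG and GFC buses, the other buses having been removed by Kron reduction. We write $j$ for an SG, $i$ for a GFC and $n,l$ for arbitrary buses. The network is connected and has susceptances $b_{nl}\ge0$ and Laplacian $L$. The powers delivered by the units are

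$$P=L\theta+P_L,\qquad \dot\theta=\omega, \tag{1}$$

where $P_L$ is the load and $\omega$ is the deviation from nominal frequency. Each SG obeys

$$M_j\dot\omega_j=P_{\tau j}-D_j\omega_j-P_j,\qquad \tau_j\dot P_{\tau j}=P_j^*-d_j\omega_j-P_{\tau j}, \tag{2}$$

with inertia $M_j>0$, damping $D_j\ge0$, turbine time constant $\tau_j>0$ and governor gain $d_j>0$. The SG model of [1] is the case $D_j=0$.

### B. Model of Class-B and Dual-Port GFCs

As in [1], the dc voltage satisfies

$$C_i\dot v_i=-G_iv_i+I_i(v_i)-\frac{P_i}{v_i},\qquad I_i(v)=\operatorname{sat}\big(I_i^*+k_{ci}(v_i^*-v),\,I_i^{\max}\big), \tag{3}$$

with $k_{ci}\ge0$. Class-B control is $\omega_i=k_i(v_i-v_i^*)$ with $k_i>0$. We study dual-port control in its energy-balancing form [7]:

$$\omega_i=y_i+T_i\dot y_i,\qquad y_i=k_i\,\frac{v_i^2-v_i^{*2}}{2v_i^*}. \tag{4}$$

Here $T_i>0$ is the lead time. This is a proportional-integral law from $v_i^2$ to $\theta_i$, so it needs neither differentiation nor knowledge of $I_i^{\max}$. In the variable $y_i$, equation (3) reads

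$$M_i\dot y_i=g_i(y_i)-P_i,\qquad M_i=\frac{C_iv_i^*}{k_i},\qquad g_i=v_iI_i(v_i)-G_iv_i^2. \tag{5}$$

Let $v_i^{\min}>0$ be the lowest permitted dc voltage and $y_i^{\min}$ the corresponding value of $y_i$. Since $I_i$ is nonincreasing and at most $I_i^{\max}$, for $v_i\ge v_i^{\min}$ we have

$$\frac{dg_i}{dy_i}\le\frac{v_i^*}{k_i}\Big(\frac{I_i^{\max}}{v_i}-2G_i\Big)\le a_i:=\frac{v_i^*}{k_i}\Big(\frac{I_i^{\max}}{v_i^{\min}}-2G_i\Big). \tag{6}$$

The first inequality is an equality in saturation. We assume $a_i>0$, which is the typical case in [1].

A function $g_i:\mathbb R\to\mathbb R$ is **admissible** if it is globally Lipschitz and $g_i(y)-a_iy$ is nonincreasing. The source (3), continued by a constant below $y_i^{\min}$, is admissible. So is any source with a bounded, Lipschitz, nonincreasing current–voltage curve below $I_i^{\max}$, even if its power has several peaks. A solution of the continued model is physical as long as $y_i\ge y_i^{\min}$. Section III-D deals with this constraint.

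We call $(L,D,a,T)$ the **design**. A **realization** of the design is a choice of all $M_n,\tau_j,d_j>0$, of the constants $P_j^*$ and $P_L$, and of admissible $g_i$. Angles are identified up to a common shift.

### C. Discussion on the Difference between Current and Power Limits

Suppose that a source has slope $a_i$ at an equilibrium, and that its control linearizes to $\tilde\omega_i=F_i(s)\tilde y_i$ with $F_i(0)=1$. Tildes denote deviations from equilibrium. By (5),

$$-\tilde P_i=\frac{M_is-a_i}{F_i(s)}\,\tilde\omega_i .$$

At low frequency the GFC is therefore a machine with damping $-a_i$, whatever $F_i$ is. The reduction in [1] discards this term, and the following test shows that it can decide stability.

**Lemma II.1.** *Under class-B control, an equilibrium of (1)–(3) at which every source is strictly in upper saturation is unstable if*

$$\sum_i\frac1{C_i}\Big(\frac{I_i^{\max}}{\bar v_i}-2G_i\Big)>\sum_j\Big(\frac{D_j}{M_j}+\frac1{\tau_j}\Big).$$

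*Proof.* At the equilibrium, $\bar P_i=\bar v_iI_i^{\max}-G_i\bar v_i^2$. Hence the left side minus the right side is the trace of the Jacobian. ∎

The test system of [1] satisfies this inequality (Section IV).

## III. Stability Analysis in Presence of dc-side Current Limits

For $\varepsilon\in\mathbb R^{\mathcal C}$, let $H(\varepsilon)$ be the symmetric matrix defined by

$$r^\top H(\varepsilon)r=\sum_jD_jr_j^2+\sum_i\big[\varepsilon_i\,r_i(Lr)_i-a_ir_i^2\big].$$

With the convention $\varepsilon_j=0$, its entries are $H_{jj}=D_j$, $H_{ii}=\varepsilon_iL_{ii}-a_i$, and $H_{nl}=-\frac12(\varepsilon_n+\varepsilon_l)b_{nl}$ for $n\ne l$. Our condition is the LMI

$$H(\varepsilon)\succeq0\quad\text{for some }\varepsilon\text{ with }0\le\varepsilon_i\le T_i\text{ for all }i. \tag{7}$$

Lines between two SGs do not enter it. We prove in turn (A) that (7) gives global stability, (B) that it is necessary, (C) the hosting limit, and (D) two extensions.

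### A. Sufficiency Condition for Global Stability

We begin with a single dc link and drop its index. Fix $\bar y$ and put

$$e=y-\bar y,\quad \zeta=e+T\dot e,\quad \tilde g=g(y)-g(\bar y),\quad \tilde P=P-g(\bar y),\quad \phi(e)=ae-\tilde g .$$

The function $\phi$ is Lipschitz and nondecreasing, with $\phi(0)=0$.

**Lemma III.1.** *Let $0\le\varepsilon\le T$ and $\lambda=\varepsilon/T$. Define $S=(1-\lambda)S^0+\lambda S^1\ge0$, where*

$$S^0=\tfrac12(M+aT)e^2+T\int_0^e\phi,\qquad S^1=\tfrac12M\zeta^2+Te\,\phi(e).$$

*If $P(t)$ is continuously differentiable, then almost everywhere along (5),*

$$\dot S\le a\zeta^2-\zeta(\tilde P+\varepsilon\dot P). \tag{8}$$

*Proof.* Both sides are affine in $\lambda$, so it suffices to treat $\lambda=0$ and $\lambda=1$. The function $t\mapsto\phi(e(t))$ is locally Lipschitz, and monotonicity gives $e\phi\ge0$ and $\dot e\dot\phi\ge0$. By (5),

$$\tilde P=ae-\phi-M\dot e=a\zeta-(M+aT)\dot e-\phi .$$

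The second expression gives

$$a\zeta^2-\zeta\tilde P=\dot S^0+T(M+aT)\dot e^2+e\phi\ \ge\ \dot S^0 .$$

The first gives $\tilde P+T\dot P=a\zeta-M\dot\zeta-\phi-T\dot\phi$. Hence

$$a\zeta^2-\zeta(\tilde P+T\dot P)=M\zeta\dot\zeta+(e+T\dot e)(\phi+T\dot\phi)=\dot S^1+e\phi+T^2\dot e\dot\phi\ \ge\ \dot S^1.\qquad∎$$

Under (4), $\zeta$ is the frequency deviation of the GFC, and $\dot P=L\omega$. The last term of (8) thus couples the negative damping of a GFC to the damping at other buses.

**Theorem III.2.** *Suppose that (7) holds. Then every realization of (1), (2), (4), (5) has a unique equilibrium. Let $x=(L\tilde\theta,\tilde\omega_{\mathcal G},\tilde P_\tau,e)$ be the deviation from it. There are $c,\alpha>0$, depending on the realization, such that*

$$|x(t)|\le c\exp(-\alpha t)\,|x(0)|+c\sup_{0\le s\le t}|w(s)| \tag{9}$$

*for every initial state and every bounded measurable disturbance $w$ added to the loads and to the source powers.*

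*Proof.* Below, $c$ denotes positive constants that depend only on the realization and on $\varepsilon$. In Steps 1–3 we take $w=0$.

*Step 1: Equilibrium.* At an equilibrium all $\omega_n$ and $y_i$ equal one number $\bar\omega$, and

$$\sum_ig_i(\bar\omega)+\sum_j\big[P_j^*-(D_j+d_j)\bar\omega\big]=\mathbf 1^\top P_L .$$

By (7), $\sum_jD_j-\sum_ia_i=\mathbf 1^\top H\mathbf 1\ge0$. The left side therefore has slope at most $-\sum_jd_j<0$, so there is exactly one solution. It determines the remaining states.

*Step 2: Lyapunov function.* Take $S_i$ from Lemma III.1 with $\bar y=\bar\omega$, and set

$$V=\tfrac12\tilde\theta^\top L\tilde\theta+\sum_j\Big(\tfrac12M_j\tilde\omega_j^2+\frac{\tau_j}{2d_j}\tilde P_{\tau j}^2\Big)+\sum_iS_i . \tag{10}$$

By (5),

$$M_i\zeta_i=(M_i+a_iT_i)e_i-T_i\phi_i-T_i\tilde P_i . \tag{11}$$

Thus $\zeta_i$ is a Lipschitz function of $x$, and $V\le c|x|^2$.

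We also have $|x|^2\le cV$. This is immediate except for the components $e_i$ with $\lambda_i=1$. For those, multiply (11) by $e_i$ and use that $\zeta_i^2$, $e_i\phi_i$ and $\tilde P_i^2$ are at most $cV$. This gives $e_i^2\le c|e_i|\sqrt V+cV$, and hence $e_i^2\le cV$.

The first term of (10) has derivative $\tilde\omega^\top\tilde P$. The term of SG $j$ has derivative $-D_j\tilde\omega_j^2-\tilde\omega_j\tilde P_j-\tilde P_{\tau j}^2/d_j$. Adding (8), with $\zeta_i=\tilde\omega_i$ and $\dot P=L\tilde\omega$, we obtain

$$\dot V\le-\tilde\omega^\top H(\varepsilon)\tilde\omega-\sum_j\tilde P_{\tau j}^2/d_j\le0 . \tag{12}$$

*Step 3: Exponential decay.* We first show that the form $r^\top Hr+|r_{\mathcal G}|^2$ is positive definite. Suppose that it vanishes at some $r\ne0$. The off-diagonal entries of $H$ are nonpositive and $H\succeq0$, so after taking absolute values we may assume $r\ge0$ and $Hr=0$. Since $r_{\mathcal G}=0$ and the network is connected, some line joins a GFC $i$ with $r_i>0$ to a bus $n$ with $r_n=0$. Row $n$ of $Hr=0$ forces $H_{ni}=0$, so $\varepsilon_i=0$. Then $H_{ii}=-a_i<0$, a contradiction.

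Let $V_0=V(x(0))$ and let $\|\cdot\|$ be the norm of $\mathcal L_2[0,t]$. By (12) and the preceding paragraph, uniformly in $t$,

$$|x(t)|^2\le cV_0,\qquad \|\tilde P_\tau\|^2\le cV_0,\qquad \|\tilde\omega\|^2\le c\big(V_0+\|\tilde\omega_{\mathcal G}\|^2\big).$$

Multiply the governor equation by $\tilde\omega_j$ and integrate by parts. Since $|\dot\omega_j|\le c|x|$,

$$d_j\|\tilde\omega_j\|^2=\int_0^t\tilde P_{\tau j}(\tau_j\dot\omega_j-\tilde\omega_j)-\tau_j\big[\tilde\omega_j\tilde P_{\tau j}\big]_0^t\le c\big(\sqrt{V_0}\,\|x\|+V_0\big).$$

For a GFC we have $\tilde P_i=\tilde g_i-M_i\dot e_i$ and

$$\|e_i\|^2+T_i^2\|\dot e_i\|^2=\|\zeta_i\|^2-T_i\big[e_i^2\big]_0^t .$$

For an SG, multiplying the swing equation by $\tilde P_j$ and integrating by parts gives

$$\|\tilde P_j\|^2=\int_0^t\tilde P_j(\tilde P_{\tau j}-D_j\tilde\omega_j)+M_j\int_0^t\tilde\omega_j(L\tilde\omega)_j-M_j\big[\tilde P_j\tilde\omega_j\big]_0^t .$$

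These identities yield $\|e\|^2+\|\tilde P\|^2\le c(V_0+\|\tilde\omega\|^2)$. Altogether, $\|x\|^2\le c(V_0+\sqrt{V_0}\,\|x\|)$, and therefore $\|x\|^2\le cV_0$.

As $V$ is nonincreasing, $tV(x(t))\le\int_0^tV\le cV_0$. So $V$ is halved in a time independent of the initial state. This proves (9) for $w=0$.

*Step 4: Disturbances.* The forced system is $\dot x=f(x)+Bw$, with $f$ globally Lipschitz and $B$ constant. Choose $t_0$ such that all unforced solutions satisfy $|x(t_0)|\le\frac12|x(0)|$. By Gronwall's inequality, forced and unforced solutions from the same state differ by at most $c\sup|w|$ on $[0,t_0]$. Iterating over intervals of length $t_0$ gives (9). ∎

*Remark.* Any subset of the GFCs may enter saturation, leave it, or remain in it at equilibrium. If $\bar\omega>y_i^{\min}$ and $V(x(0))<\frac12(1-\lambda_i)(M_i+a_iT_i)(\bar\omega-y_i^{\min})^2$ for all $i$, then by (12) the unforced solution never reaches a minimum dc voltage.

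### B. Necessity of the Condition

In the next lemma and theorem we allow $T_i=0$. Define

$$Q(u)=u^\top H(T)u,\qquad \mathcal K=\{u\ge0:\ (Lu)_i\ge0\text{ for all }i\in\mathcal C\}.$$

**Lemma III.3.** *If (7) holds, then $Q\ge0$ on $\mathcal K$. If (7) fails, then $Q(u)<0$ for some $u\in\mathcal K$ with positive entries.*

*Proof.* For $u\in\mathcal K$ and $\varepsilon\le T$ we have $Q(u)\ge u^\top H(\varepsilon)u$. This proves the first statement.

For $h$ in the probability simplex and $0\le\varepsilon\le T$, let

$$\Phi(\varepsilon,h)=\sum_nH_{nn}(\varepsilon)h_n+\sum_{n\ne l}H_{nl}(\varepsilon)\sqrt{h_nh_l}.$$

Because $H_{nl}\le0$, the function $\Phi$ is convex in $h$, and $\min_h\Phi=\lambda_{\min}(H(\varepsilon))$. It is also continuous, and affine in $\varepsilon$. If (7) fails, then $\max_\varepsilon\min_h\Phi<0$. The minimax theorem for convex-concave functions on compact convex sets then gives an $h$ with $\max_\varepsilon\Phi(\varepsilon,h)<0$. With $r_n=\sqrt{h_n}$, this reads

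$$\sum_jD_jr_j^2+\sum_i\big[T_ir_i\max\{(Lr)_i,0\}-a_ir_i^2\big]<0 . \tag{13}$$

By continuity we may take all $r_n>0$.

Let $u$ minimize $u^\top Lu$ subject to $u_{\mathcal G}=r_{\mathcal G}$ and $u_{\mathcal C}\ge r_{\mathcal C}$. It exists because $L_{\mathcal{CC}}\succ0$. Optimality gives $(Lu)_i\ge0$, with equality wherever $u_i>r_i$. Where $u_i=r_i$, the inequality $u\ge r$ gives $(Lu)_i\le(Lr)_i$. In both cases $u_i(Lu)_i\le r_i\max\{(Lr)_i,0\}$. Since also $u_i^2\ge r_i^2$, (13) implies $Q(u)<0$. ∎

We now make $u$ the shape of an electromechanical mode. The argument is not specific to (4).

**Theorem III.4.** *Let each GFC use a control whose linearization at $v_i=v_i^*$, $\omega_i=0$ is $\tilde\omega_i=F_i(s)\tilde y_i$. Here $F_i$ is a fixed real rational function with $F_i(0)=1$ and $F_i'(0)\le T_i$. If (7) fails, then some realization has an equilibrium whose linearization has a nonreal eigenvalue with positive real part.*

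*Proof.* Take $g_i(y)=P_i^*+a_iy$, and loads such that $\bar\omega=0$. Let $u$ be given by Lemma III.3. Put $\kappa_i=0$ for GFCs, and define

$$m_n=\kappa_n+(Lu)_n/u_n,$$

where the $\kappa_j>0$ are large enough that $m_j>0$. Note that $m_i\ge0$. Fix any $M_i^0>0$, and for $\sigma>0$ choose

$$M_i=M_i^0+\frac{m_i}{\sigma^2},\qquad M_j=\frac{m_j}{\sigma^2},\qquad \tau_j=\frac1{\sigma^3},\qquad d_j=\frac{\kappa_j}{\sigma^3}.$$

Let $\jmath=\sqrt{-1}$. For $\sigma>0$ small and $\xi$ near $\jmath$, the number $s=\sigma\xi$ is an eigenvalue whenever $\Delta(\xi,\sigma)=L+\operatorname{diag}(\delta_n)$ is singular, where

$$\delta_j=M_js^2+D_js+\frac{d_js}{1+\tau_js}=m_j\xi^2+\sigma D_j\xi+\frac{\kappa_j\xi}{\xi+\sigma^2},$$

$$\delta_i=\frac{M_is^2-a_is}{F_i(s)}=\frac{(m_i+\sigma^2M_i^0)\xi^2-\sigma a_i\xi}{F_i(\sigma\xi)} .$$

The matrix $\Delta$ is analytic near $(\jmath,0)$. At that point it equals $\Delta_0=L-\operatorname{diag}\big((Lu)_n/u_n\big)$, and

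$$r^\top\Delta_0r=\sum_{n<l}b_{nl}u_nu_l\Big(\frac{r_n}{u_n}-\frac{r_l}{u_l}\Big)^2 .$$

So the kernel of $\Delta_0$ is spanned by $u$, and its adjugate is $\rho\,uu^\top$ with $\rho\ne0$. Jacobi's formula at $(\jmath,0)$ gives

$$\partial_\xi\det\Delta=2\jmath\rho\sum_nm_nu_n^2\ne0,\qquad \partial_\sigma\det\Delta=\jmath\rho\,Q_F,$$

where

$$Q_F=\sum_jD_ju_j^2+\sum_i\big[F_i'(0)\,u_i(Lu)_i-a_iu_i^2\big]\le Q(u)<0 .$$

By the implicit function theorem, $\det\Delta$ has a zero

$$\xi(\sigma)=\jmath-\frac{Q_F}{2\sum_nm_nu_n^2}\,\sigma+O(\sigma^2).$$

For small $\sigma>0$, the eigenvalue $\sigma\xi(\sigma)$ is nonreal and has positive real part. ∎

*Remark.* The proof uses only the slopes of the sources at equilibrium, and $Q(u)<0$ survives small changes in them. Suppose that the sources (3) are saturated near a common value of $y_i^{\min}$. Then the instability also occurs for (3), (4) themselves, at equilibria slightly above that value.

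Combining the two directions gives the main result.

**Theorem III.5.** *For the model (1), (2), (4), (5) on any connected network, with $a_i,T_i>0$, the following are equivalent:*

1. *The LMI (7) is feasible.*
2. *Every realization has a unique equilibrium, which is globally exponentially stable and satisfies the input-to-state bound (9).*
3. *No realization has an unstable equilibrium.*

*Proof.* Theorem III.2 gives 1 ⇒ 2, and 2 ⇒ 3 is immediate. Theorem III.4 with $F_i=1+T_is$ gives 3 ⇒ 1. ∎

*Remark.* A class-B GFC has $F_i=1$, or $F_i'(0)<0$ if its dc voltage passes through a first-order low-pass filter. Taking $T_i=0$ gives $H_{ii}=-a_i<0$. By Theorem III.4, one such GFC is enough for some realization to be unstable, however large the SG damping is.

**Corollary III.5.1.** *For one SG and one GFC joined by a line of susceptance $b$, all realizations are stable if and only if*

$$Tb\ge2a\ \text{ and }\ D\ge a,\qquad\text{or}\qquad a<Tb<2a\ \text{ and }\ D\ge\frac{(Tb)^2}{4(Tb-a)} .$$

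*Proof.* Here $H(\varepsilon)\succeq0$ if and only if $\varepsilon b>a$ and $D\ge(\varepsilon b)^2/[4(\varepsilon b-a)]$. This bound decreases on $a<\varepsilon b\le2a$ and attains its minimum $a$ at $\varepsilon b=2a$. ∎

### C. Hosting Limit of a Generic System

Let $A=\operatorname{diag}(a_i)$, $D=\operatorname{diag}(D_j)$, $X=L_{\mathcal{CC}}^{-1}$ and $W=-XL_{\mathcal{CG}}$. The matrices $X$ and $W$ are entrywise nonnegative, and $W\mathbf 1=\mathbf 1$. The entry $W_{ij}$ is the share of an injection at GFC $i$ that reaches SG $j$ when the SG angles are held fixed. Define

$$T^*=2\max\big\{(XAW)_{ij}/W_{ij}:\ W_{ij}>0\big\}.$$

**Theorem III.6.** *Consider the inequality*

$$W^\top AW\preceq D. \tag{14}$$

*(a) If (14) fails, fix any capacitors and any controls with real rational linearizations satisfying $F_i(0)=1$. Then some realization with these capacitors is unstable.*

*(b) If (14) holds and $T_i\ge T^*$ for all $i$, then (7) holds.*

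*(c) Let $D\succ0$ and $T_i=T$ for all $i$. Put $\gamma_1=\lambda_{\max}(D^{-1}W^\top AW)$ and $\gamma_2=\lambda_{\max}(XA)/T$. Then $\gamma_1+\gamma_2\le1$ implies (7), and (7) implies $\max\{\gamma_1,\gamma_2\}\le1$.*

*Proof.* The elements of $\mathcal K$ are given by $u_{\mathcal G}=r$ and $u_{\mathcal C}=Wr+Xp$ with $r,p\ge0$, where $p=(Lu)_{\mathcal C}$. For a common lead $T$,

$$Q(u)=r^\top(D-W^\top AW)r+p^\top(TW-2XAW)r+p^\top(TX-XAX)p . \tag{15}$$

(a) The matrix $D-W^\top AW$ has nonpositive off-diagonal entries, so its form is negative at some $r$ with positive entries. Take $p=0$. Then $u$ has positive entries, and the proof of Theorem III.4 applies with $m_i=0$. In that case $M_i=M_i^0$ is arbitrary, and $Q_F=r^\top(D-W^\top AW)r<0$ for every value of $F_i'(0)$.

(b) It suffices to treat $T_i=T^*$. The matrix $X$ is block diagonal, with one entrywise positive block for each connected component of the GFC subgraph. Hence $XAX$ has the zero pattern of $X$, and $XAW$ has that of $W$. It follows that $2XAW\le T^*W$ entrywise. Multiplying by $\mathbf 1$ shows that the row sums of $XA$ are at most $T^*/2$, so $XAX\preceq\frac12T^*X$. All three terms of (15) are nonnegative, and Lemma III.3 gives (7).

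(c) Put $s_1^2=r^\top Dr$ and $s_2^2=Tp^\top Xp$ with $s_1,s_2\ge0$. Since $p^\top Wr\ge0$, the triangle and Cauchy–Schwarz inequalities give

$$Q(u)\ge s_1^2+s_2^2-(\sqrt{\gamma_1}s_1+\sqrt{\gamma_2}s_2)^2\ge(1-\gamma_1-\gamma_2)(s_1^2+s_2^2).$$

With Lemma III.3, this proves the first implication. Conversely, assume (7). Taking $p=0$ gives $\gamma_1\le1$, as in (a). Let $q\ge0$ be a Perron eigenvector of $XA$, with eigenvalue $\mu>0$. Taking $r=0$ and $p=Aq$ gives $0\le Q=\mu(T-\mu)q^\top Aq$, so $\gamma_2\le1$. ∎

*Remark.* By Jensen's inequality, (14) holds if $D_j\ge\sum_iW_{ij}a_i$ for every $j$, that is, if each SG covers its share of the negative damping. The number $1/\lambda_{\max}(XA)$ is the generalized short-circuit ratio of [16], with the ratings replaced by the $a_i$.

### D. Minimum dc Voltage and Sinusoidal Power Flow

To keep $v_i$ above $v_i^{\min}$, we replace (4) by

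$$\omega_i=z_i-\beta_i(z_i),\qquad z_i=y_i+T_i\dot y_i . \tag{16}$$

By (5), $z_i$ can be computed from the measured dc voltage and powers. The function $\beta_i\ge0$ is locally Lipschitz and nonincreasing on $(y_i^{\min},\infty)$, and vanishes above a threshold $y_i^b$. We require that $\Gamma_i(z)=\int_z^\infty\beta_i$ tends to infinity as $z\downarrow y_i^{\min}$. The constraint $z_i>y_i^{\min}$ is the barrier inequality on dc energy used in [10]. We show that it can be enforced without losing stability of the network.

**Theorem III.7.** *Let $\varepsilon$ satisfy (7). Consider a realization with equilibrium frequency $\bar\omega$, and suppose that for every $i$:*

- *$y_i^{\min}<y_i^b<\bar\omega$, and $g_i$ is nondecreasing on $[y_i^{\min},y_i^b]$;*
- *$\eta_i:=M_i(1-\varepsilon_i/T_i)-\varepsilon_ia_i\ge0$, and*

$$T_i\big(g_i(\bar\omega)-g_i(y)\big)\le\eta_i\,(y-y_i^b)\qquad\text{for all }y\ge\bar\omega. \tag{17}$$

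*Then under (16) the set $\Omega=\{y_i>y_i^{\min},\ z_i>y_i^{\min}\text{ for all }i\}$ is forward invariant. The equilibrium is asymptotically stable, and every solution in $\Omega$ converges to it exponentially.*

*Proof.* Drop the index $i$, and write $B=\beta(z)$, so that $\tilde\omega=\zeta-B$. Since $B>0$ implies $z<y^b<\bar\omega$, we have $B\zeta\le0$. By (5) and $T\ddot y=\dot z-\dot y$,

$$R:=\tilde P+\varepsilon\dot P=\tilde g+\varepsilon\dot g-M(1-\lambda)\dot y-M\lambda\dot z .$$

Let $\nu=M(1-\lambda)+aT$ and $S^b=M\lambda\Gamma(z)+\nu\Gamma(y)$. Then

$$J:=BR-\dot S^b=B\big[\tilde g+\varepsilon\dot g-M(1-\lambda)\dot y\big]+\nu\beta(y)\dot y .$$

We claim that $J\ge2aB\zeta$. Monotonicity of $\beta$ gives $\beta(y)\dot y\ge B\dot y$, which settles the case $B=0$. Let $B>0$, and note that $\dot g\ge a\dot y$ whenever $\dot y<0$.

- *Case $e\le0$.* Here $\tilde g\ge ae$, so $J\ge B(a\zeta+\varepsilon\dot g)$. If $\dot y\ge0$, then $y\le z<y^b$ and $\varepsilon\dot g\ge0\ge a\zeta$. If $\dot y<0$, then $\varepsilon\dot g\ge aT\dot y\ge a\zeta$. Either way the claim holds.
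- *Case $e>0$.* Here $\beta(y)=0$ and $-T\dot y=y-z>y-y^b>0$. By (17), $J\ge B(\tilde g-\eta\dot y)\ge0\ge2aB\zeta$.

Adding the claim to (8) gives

$$\dot S+\dot S^b\le a\zeta^2-2aB\zeta-\tilde\omega R\le a\tilde\omega^2-\tilde\omega R .$$

Therefore $V^b=V+\sum_iS_i^b$ satisfies (12). Since $H_{ii}\ge0$ forces $\lambda_i>0$, the sublevel sets of $V^b$ are compact subsets of $\Omega$. This proves invariance and Lyapunov stability.

On each sublevel set, $V^b\le c|x|^2$, because the $S_i^b$ vanish near the equilibrium. Also $|\zeta_i|\le|\tilde\omega_i|$. Step 3 in the proof of Theorem III.2 now applies to $V^b$, with constants that depend on the sublevel set. ∎

Next, return to (4) and replace (1) by $P_n=P_{Ln}+\sum_lb_{nl}\sin\theta_{nl}$, where $\theta_{nl}=\theta_n-\theta_l$. Let $L(\theta)$ be the Laplacian with weights $b_{nl}\cos\theta_{nl}$, and let $H(\varepsilon,\theta)$ be the corresponding matrix. Consider an equilibrium $\bar\theta$ whose line angles lie in $(-\pi/2,\pi/2)$. In (10), replace the first term by

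$$U(\theta)=\sum_{n<l}b_{nl}\int_{\bar\theta_{nl}}^{\theta_{nl}}(\sin s-\sin\bar\theta_{nl})\,ds .$$

**Theorem III.8.** *Let $\Theta$ be a compact convex neighborhood of $\bar\theta$, modulo common shifts. Suppose that on $\Theta$ all line angles lie in $(-\pi/2,\pi/2)$ and $H(\varepsilon,\theta)\succ0$ for one fixed $\varepsilon$ with $0\le\varepsilon\le T$. Then every solution starting in $\{\theta\in\Theta,\ V<\min_{\partial\Theta}U\}$ converges exponentially. Conversely, if (7) fails for $L(\bar\theta)$, then some realization has an unstable equilibrium at $\bar\theta$.*

*Proof.* We have $\dot U=\tilde\omega^\top\tilde P$ and $\dot P=L(\theta)\tilde\omega$. So (12) holds with $H(\varepsilon,\theta)$ while $\theta\in\Theta$. Since $U\le V$, the solution cannot reach $\partial\Theta$. On $\Theta$ the function $U$ is strongly convex, so $U$, $|\tilde\theta|^2$ and $|\tilde P|^2$ are comparable. Moreover, $H(\varepsilon,\theta)$ is uniformly positive definite there. Steps 2 and 3 in the proof of Theorem III.2 then apply.

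For the converse, the linearization at $\bar\theta$ is (1) with $L(\bar\theta)$ in place of $L$, so Theorem III.4 applies. ∎

### E. Remarks on Assumptions

1. *Meaning of necessity:* A particular realization can be stable although (7) fails. Theorem III.5 says that no weaker condition on $(L,D,a,T)$ alone is sufficient. The counterexample of Theorem III.4 uses large inertias and slow governors. Section IV gives an example in which ordinary parameters come close to the limit.
2. *Damping:* Condition (7) requires $\sum_jD_j\ge\sum_ia_i$. For the undamped SGs of [1], any guarantee that covers saturated equilibria must therefore use further data, such as the governor parameters. Damper windings are not modeled beyond the coefficient $D_j$.
3. *AC voltage:* As in [1], the inner loops hold the ac voltage magnitude constant. With a fixed modulation amplitude, as in the basic matching control of [3], the magnitude follows $v_i$ and the model is different.
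4. *Omitted effects:* Line losses, line dynamics, the lag of the dc source and ac current limits are not covered.

## IV. Results & Discussions

We evaluate the formulas on the 2-bus test system of [1], with the data in the Appendix. The numbers below come from closed-form expressions, not from simulation.

*Class-B control.* At a saturated equilibrium $\bar v\le v^*$, so the left side in Lemma II.1 is at least $3.63\ \mathrm s^{-1}$. With $D=0$, the right side is $0.2\ \mathrm s^{-1}$. Every strictly saturated equilibrium is thus unstable, although the reduced-order model predicts stability there. This does not contradict the results of [1], which concern the reduced model.

*Dual-port control.* With the matching gain and $v^{\min}=0.9v^*$, (5) and (6) give $M_i=0.318$ s and $a=1.29$ p.u. By Corollary III.5.1, for any lead $T\ge0.52$ ms, all realizations are stable exactly when $D\ge a$.

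Assume $D\ge a$, and take $T=5$ ms, $\varepsilon=2a/b$ and $y^b=-0.08$ p.u., with $y^{\min}=-0.095$ p.u. Then $\eta=0.284$ s. The source satisfies $g(\bar\omega)-g(y)\le2.45+1.29y$, so (17) holds whenever $\bar\omega\ge-0.035$ p.u. Theorem III.7 therefore covers every constant load that lowers the steady-state frequency by at most 3.5%.

*Tightness for ordinary parameters.* Join two copies of the test system by a line $b_t$ between their SGs. This leaves (7) unchanged. Let the sources be saturated at approximately $v^*$, where their slope is $a=1.154$ p.u., and let $T=5$ ms. The modes in which the areas swing against each other solve

$$s\Big[M_js+D+\frac d{1+\tau s}+\frac{M_is-a}{1+Ts+s(M_is-a)/b}\Big]+2b_t=0 .$$

This equation has the root $s=2\jmath$ for $b_t\approx14.75$ and $D\approx1.08$. With the inertia, governor and capacitor of [1] unchanged, an undamped 0.32 Hz inter-area mode thus occurs at 93% of the damping that (7) requires for this slope.

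*Inertia from the dc link.* Lowering $k_i$ raises the inertia $M_i$ that the capacitor presents to the grid. However, the ratio $a_i/M_i=(I_i^{\max}/v_i^{\min}-2G_i)/C_i$ does not depend on $k_i$, and equals $4.06\ \mathrm s^{-1}$ here. By Theorem III.6(a), robust stability with converters of this type requires $\sum_iM_i\le(0.25\ \mathrm s)\sum_jD_j$ under every control covered by that theorem.

## V. Conclusion

For lossless grids with dc power flow and dual-port GFCs, one LMI decides stability under dc-side current limits for all inertias, governors, capacitors, loads and admissible sources. When it holds, the model continued below the minimum dc voltage is globally exponentially stable, without a center-of-inertia approximation. Under a margin condition, a barrier term enforces that voltage while preserving convergence. With enough lead the LMI reduces to $W^\top AW\preceq D$, a limit that no linearizable control with the same steady-state gains can exceed.

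## Appendix

| Parameter | Value | Parameter | Value |
|---|---|---|---|
| $v^*$ | 2.44 kV | $M_j=2H_g$ | 7.4 s |
| $C$ | 8 mF | $\tau$ | 5 s |
| $G$ | 0.83 mS | $d$ | 7 p.u. |
| $I^{\max}$ | 75 A | $b$ | 5000 p.u. |
| $k_c$ | 1600 S | $kv^*$ | 1 p.u. |

The data are from [1]. We use a 150 kW base and per-unit frequency, with $\dot\theta=\omega$. The table in [1] lists $G$ as 0.83 S. We read it as 0.83 mS, which reproduces the maximum power of 178 kW stated there.
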